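# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR NONDEGENERATE CONTROL PROBLEMS WITH THREE-POINT BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Jabrailov's maximum principle for systems with three-point boundary conditions. It consists of one integration by parts and one application of the implicit function theorem, with the indicator function of the needle as a parameter in $L^1$. We assume that the conjugate problem is uniquely solvable along the optimal process. The original proof uses this tacitly, and an example shows that the statement is false without it. For uniquely solvable linear-convex problems the assumption holds automatically, and the maximum principle is also sufficient.

**1. Statement of the problem.** Let $T=[t_0,t_1]$ and $\tau\in(t_0,t_1)$. Following Jabrailov [1], we consider the system

$$\dot x=f(x,u,t),\qquad x(t)\in\mathbb R^n,\quad t\in T, \tag{1.1}$$

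$$\ell x:=Ax(t_0)+Bx(\tau)+Cx(t_1)=D, \tag{1.2}$$

$$u(t)\in V, \tag{1.3}$$

and the functional

$$J(u,x)=\varphi\big(x(t_0),x(\tau),x(t_1)\big)+\int_T F(x,u,t)\,dt. \tag{1.4}$$

Here $A,B,C$ are $n\times n$ matrices, $D\in\mathbb R^n$, and $V\subset\mathbb R^r$ is compact. The functions $f,f_x,F,F_x$ are continuous and $\varphi$ is of class $C^1$.

A *process* is a pair $(u,x)$, with $u$ measurable and $x$ absolutely continuous, that satisfies (1.2), (1.3) and, almost everywhere, (1.1). It is *optimal* if it minimizes $J$ among all processes. Nothing below changes if only piecewise continuous controls are admitted.

In [1] it is assumed that (1.1), (1.2) has exactly one solution for each control. Theorem 1 there asserts the maximum condition for an optimal process and a solution of the conjugate problem. Read literally, this is false, as the example at the end of Section 3 shows. The proof in [1] also treats the *linearized* boundary value problem as uniquely solvable, appealing to a "solvability condition (1.7)" that is not written out. We make this hypothesis explicit in (2.4) and impose it only along the optimal process. Our proof of the maximum principle does not need unique solvability of the nonlinear problem.

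The closest works are [1], Vasilieva [2], and Mardanov and Sharifov [3], which treat boundary value problems by the method of increments. Short proofs of the general maximum principle with endpoint constraints, which also covers degenerate processes, use several different tools:

- packets of needles and a finite-dimensional multiplier rule [4, 5];
- a solvability theorem for nonlinear systems [6], or Schauder's theorem [7];
- relaxation and nonsmooth penalization [8].

An obstacle to using the ordinary implicit function theorem is that, for measurable controls, the state need not depend smoothly on the width of a needle [5, Remark 4]. We therefore take as the parameter the indicator function of the needle, regarded as an element of $L^1$. The equation is affine in this parameter. The implicit function theorem then gives both the varied process and its distance from the optimal one. None of the tools listed above is needed, and neither is a Green's function or a Gronwall estimate.

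The ingredients are classical, and only their combination is offered as a contribution. Equation (3.1) below has the form of Gamkrelidze's sliding regimes [9], although no relaxation theorem is used. Solving differential equations by the implicit function theorem is an idea found in Robbin [10] and, for the maximum principle, in [6]. Measuring a variation by the measure of its support is familiar from Ekeland [11].

**2. Increment of the functional.** This section is the standard Lagrange multiplier computation. Put

$$H(\psi,x,u,t)=\langle\psi,f(x,u,t)\rangle-F(x,u,t),$$

$$\Delta_vf(x,u,t)=f(x,v,t)-f(x,u,t),$$

and define $\Delta_vH$ in the same way. Let $W$ be the Banach space of absolutely continuous functions $x:T\to\mathbb R^n$ with the norm $\|x\|=|x(t_0)|+\|\dot x\|_{L^1}$. Note that $\max_T|x|\le\|x\|$.

We use one elementary fact about smoothness.

**(S)** *Let $K$ be a compact subset of a Euclidean space, let $w:T\to K$ be measurable, and let $p(x,w)$ and $p_x(x,w)$ be continuous on $\mathbb R^n\times K$. Then $x\mapsto p(x(\cdot),w(\cdot))$ is a $C^1$ map from $W$ to $L^\infty$, with derivative $z\mapsto p_x(x,w)z$.*

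Indeed, $p_x$ is uniformly continuous on bounded sets, and

$$|p(x+z,w)-p(x,w)-p_x(x,w)z|\le|z|\max_{0\le s\le1}|p_x(x+sz,w)-p_x(x,w)|.$$

Fix a process $(u^*,x^*)$, and let $(g_0,g_\tau,g_1)$ be the gradient of $\varphi$ at $(x^*(t_0),x^*(\tau),x^*(t_1))$. The *conjugate problem* asks for a vector $\lambda\in\mathbb R^n$ and a function $\psi$, absolutely continuous apart from a jump at $\tau$, such that

$$\dot\psi=-H_x(\psi,x^*,u^*,t), \tag{2.1}$$

$$\begin{gathered}\psi(t_0)=g_0+A^\top\lambda,\qquad \psi(\tau+0)-\psi(\tau-0)=g_\tau+B^\top\lambda,\\ \psi(t_1)=-g_1-C^\top\lambda.\end{gathered} \tag{2.2}$$

We set $\psi(\tau)=\psi(\tau-0)$.

Let $P(t)=f_x(x^*(t),u^*(t),t)$, let $\Phi$ solve $\dot\Phi=P\Phi$ with $\Phi(t_0)=I$, and put

$$N=A+B\Phi(\tau)+C\Phi(t_1).$$

For each $\lambda$, equation (2.1) and the first two conditions in (2.2) determine $\psi$. Since $\frac{d}{dt}(\Phi^\top\psi)=\Phi^\top F_x$, the third condition is equivalent to

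$$N^\top\lambda=-g_0-\Phi(\tau)^\top g_\tau-\Phi(t_1)^\top g_1-\int_T\Phi^\top F_x(x^*,u^*,t)\,dt. \tag{2.3}$$

So the conjugate problem has exactly one solution $(\psi,\lambda)$ if and only if

$$\det N\ne0. \tag{2.4}$$

Equivalently, the linearized problem $\dot z=Pz$, $\ell z=0$ has only the zero solution.

Given any solution $(\psi,\lambda)$ of the conjugate problem, define on $W$ the Lagrange functional

$$L(x)=\varphi\big(x(t_0),x(\tau),x(t_1)\big)+\langle\lambda,\ell x-D\rangle+\int_T\big[\langle\psi,\dot x\rangle-H(\psi,x,u^*,t)\big]dt.$$

It is Fréchet differentiable by (S), and (2.1) gives

$$L'(x^*)z=\langle g_0,z(t_0)\rangle+\langle g_\tau,z(\tau)\rangle+\langle g_1,z(t_1)\rangle+\langle\lambda,\ell z\rangle+\int_T\big[\langle\psi,\dot z\rangle+\langle\dot\psi,z\rangle\big]dt.$$

The integral equals

$$\langle\psi(t_1),z(t_1)\rangle-\langle\psi(\tau+0)-\psi(\tau-0),z(\tau)\rangle-\langle\psi(t_0),z(t_0)\rangle,$$

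which cancels the other terms by (2.2). Hence $L'(x^*)=0$.

Along any process $(u,x)$ we have $\ell x=D$ and $F(x,u,t)=\langle\psi,\dot x\rangle-H(\psi,x,u,t)$. This gives the exact formula

$$J(u,x)-J(u^*,x^*)=L(x)-L(x^*)-\int_T\Delta_{u(t)}H(\psi,x,u^*,t)\,dt. \tag{2.5}$$

**3. Optimality conditions.** We use the implicit function theorem in its usual form [12, (10.2.1)]. *Let $X,Y,Z$ be Banach spaces and let $G:X\times Y\to Z$ be of class $C^1$. Suppose that $G(x^*,0)=0$ and that $G_x(x^*,0)$ is an isomorphism of $X$ onto $Z$. Then there is a $C^1$ map $\alpha\mapsto x[\alpha]$, defined near $0\in Y$, with $x[0]=x^*$ and $G(x[\alpha],\alpha)=0$.*

Let $(u^*,x^*)$ be optimal, assume (2.4), and fix $v\in V$. For a scalar function $\alpha\in L^1(T)$, consider the problem

$$\dot x=f(x,u^*,t)+\alpha(t)\,\Delta_vf(x,u^*,t),\qquad \ell x=D. \tag{3.1}$$

It can be written as $G(x,\alpha)=0$, where $G:W\times L^1(T)\to L^1(T;\mathbb R^n)\times\mathbb R^n$ is given by

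$$G(x,\alpha)=\big(\dot x-f(x,u^*,t)-\alpha\,\Delta_vf(x,u^*,t),\ \ell x-D\big).$$

The map $G$ is $C^1$, by (S) and because multiplication $L^1\times L^\infty\to L^1$ is bounded and bilinear. Moreover,

$$G(x^*,0)=0,\qquad G_x(x^*,0)z=(\dot z-Pz,\ \ell z).$$

The solutions of $\dot z-Pz=h$ are $z=\Phi c+z_h$, where $c\in\mathbb R^n$ and $z_h(t)=\Phi(t)\int_{t_0}^t\Phi^{-1}h\,ds$. The condition $\ell z=d$ then reads $c=N^{-1}(d-\ell z_h)$. Thus $G_x(x^*,0)$ is an isomorphism. Consequently, for all $\alpha$ small in $L^1$, problem (3.1) has a solution $x[\alpha]$ with $\|x[\alpha]-x^*\|=O(\|\alpha\|_{L^1})$.

Now take $\theta\in(t_0,t_1]$ and a small $\varepsilon>0$. Let $\alpha_\varepsilon$ be the indicator function of $(\theta-\varepsilon,\theta]$, so that $\|\alpha_\varepsilon\|_{L^1}=\varepsilon$. For $\alpha=\alpha_\varepsilon$, problem (3.1) is exactly (1.1), (1.2) with the control $u_\varepsilon$ that equals $v$ on this interval and $u^*$ elsewhere. So $u_\varepsilon$ and $x_\varepsilon=x[\alpha_\varepsilon]$ form a process, and

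$$\|x_\varepsilon-x^*\|=O(\varepsilon). \tag{3.2}$$

Optimality, formula (2.5) and the equality $L'(x^*)=0$ now give

$$\int_{\theta-\varepsilon}^{\theta}\Delta_vH(\psi,x_\varepsilon,u^*,t)\,dt\le L(x_\varepsilon)-L(x^*)=o(\varepsilon). \tag{3.3}$$

Suppose that $\theta$ is a left Lebesgue point of $u^*$, that is, $\int_{\theta-\varepsilon}^\theta|u^*(t)-u^*(\theta)|\,dt=o(\varepsilon)$. Divide (3.3) by $\varepsilon$ and substitute $t=\theta-\varepsilon s$, $0<s<1$. As $\varepsilon\to0$, the arguments of the continuous function $\Delta_vH$ stay bounded and converge in measure to $(\psi(\theta),x^*(\theta),u^*(\theta),\theta)$. Bounded convergence completes the proof of the following theorem.

**Theorem 1.** *Let $(u^*,x^*)$ be an optimal process of (1.1)–(1.4). Suppose that the conjugate problem (2.1), (2.2) has exactly one solution $(\psi,\lambda)$, or equivalently that (2.4) holds. Then*

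$$\Delta_vH\big(\psi(t),x^*(t),u^*(t),t\big)\le0\qquad\text{for all }v\in V \tag{3.4}$$

*at every left Lebesgue point $t\in(t_0,t_1]$ of $u^*$. In particular, (3.4) holds almost everywhere, and at every point where $u^*$ is left continuous.*

**Remark.** The unstated hypothesis of [1] could be read in two other ways. The same proof covers both.

(a) Suppose only that $\psi$ exists and is unique, with nothing assumed about uniqueness of $\lambda$. If $N^\top\mu=0$, then $\lambda+\mu$ also solves (2.3) and so gives the same $\psi$. By (2.2), $A^\top\mu=B^\top\mu=C^\top\mu=0$. Hence $\ell$ takes its values in the range of $N$. Restrict $x$ by the condition $x(t_0)-x^*(t_0)\perp\ker N$, and replace the factor $\mathbb R^n$ in the target of $G$ by the range of $N$. Then $G_x(x^*,0)$ is again an isomorphism.

(b) Suppose that the varied processes exist and satisfy $\max_T|x_\varepsilon-x^*|=O(\varepsilon)$. This is estimate (3.7) of [1], on which the proof there rests. Since $|\dot x_\varepsilon-\dot x^*|\le\mathrm{const}\cdot(|x_\varepsilon-x^*|+\alpha_\varepsilon)$, we obtain (3.2) directly. Then (3.3) and (3.4) follow for every solution of the conjugate problem.

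The second theorem of [1] concerns the linear-convex case

$$f=P(t)x+b(u,t),\qquad F=F_1(x,t)+F_2(u,t),\qquad \varphi\text{ and }F_1(\cdot,t)\text{ convex}. \tag{3.5}$$

It needs no hypothesis beyond those stated in [1].

**Theorem 2.** *Assume (3.5), and let (1.1), (1.2) have exactly one solution for each control. Then the conjugate problem of every process is uniquely solvable, and a process $(u^*,x^*)$ is optimal if and only if (3.4) holds almost everywhere.*

**Proof.** If $Nc=0$, then $x^*+\Phi c$ solves (1.1), (1.2) with the control $u^*$, so $c=0$. Thus (2.4) holds, and Theorem 1 gives necessity.

For sufficiency, note that $L$ is convex and $L'(x^*)=0$, so $L(x)\ge L(x^*)$ for all $x$. Also $\Delta_vH$ does not depend on $x$, so (3.4) makes the integral in (2.5) nonpositive. Hence $J(u,x)\ge J(u^*,x^*)$ for every process. ∎

Finally, we show that in Theorem 1 condition (2.4) cannot be replaced by unique solvability of the nonlinear problem.

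**Example.** Let $n=1$, $T=V=[0,1]$, let $\tau\in(0,1)$ be arbitrary, and consider

$$\dot x=u^3-x^3,\qquad x(0)-x(1)=0,\qquad J=9x(1)^2-\int_0^1u^2\,dt.$$

For any control, a solution that starts in $[0,1]$ stays there. The continuous map $x(0)\mapsto x(1)$ therefore has a fixed point in $[0,1]$. The distance between two different solutions is strictly decreasing, so they cannot both satisfy the boundary condition. Thus each control has exactly one trajectory, and $0\le x\le1$ along it.

Since $\dot x\ge-x$, we have $x(t)\le e\,x(1)$ on $T$. By Hölder's inequality and the boundary condition,

$$\int_0^1u^2dt\le\Big(\int_0^1u^3dt\Big)^{2/3}=\Big(\int_0^1x^3dt\Big)^{2/3}\le e^2x(1)^2\le9x(1)^2.$$

So $J\ge0$, and the process $u^*=0$, $x^*=0$ is optimal. For this process $N=0$, and the solutions of the conjugate problem are the constants $\psi\equiv\lambda$, $\lambda\in\mathbb R$. For each of them,

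$$\Delta_vH=\lambda v^3+v^2>0\qquad\text{for all small }v>0.$$

Thus all the assumptions written in [1] hold and the conjugate problem is solvable, but none of its solutions satisfies (3.4).
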